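# Approximation of shape functions in the funnel control of semilinear infinite-dimensional systems: zeros, dead time and a half-length rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The funnel control theorem of Hastir, Winkin and Dochain requires smooth actuator and sensor shape functions, relative degree one and stable internal dynamics. We ask which pairs of shape functions are norm limits of pairs with all three properties. The semigroup is assumed quasi-contractive, the nonlinearity bounded and Lipschitz, and the linear part exponentially stabilizable with a nonzero impulse response. A pair without dead time is shown to be such a limit exactly when it has no invariant zero in the open right half-plane. Consequently, every stabilizable pair that permits tracking with bounded state, by any input, is such a limit. Dead time can sometimes be removed by an arbitrarily small change of the shape functions. Necessary and sufficient conditions are obtained for a plug-flow reactor with thermal actuation and sensing, and for a damped sine-Gordon equation. A uniform heating zone followed by a uniform measurement zone is approximable if and only if their midpoints are at most half the reactor length apart.

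## 1. Introduction

Funnel control, introduced by Ilchmann et al. (2002), keeps a tracking error within prescribed bounds by a feedback that uses no plant parameters. A survey is given in Berger et al. (2025). For linear distributed parameter systems, feasibility was derived from a Byrnes–Isidori form in Ilchmann et al. (2016), and more general internal dynamics were admitted in Berger et al. (2020). Semilinear systems were treated in Hastir et al. (2021), and semilinear internal dynamics with unbounded operators in Hastir et al. (2023). Another line of work replaces the normal form by passivity, see Puche et al. (2021), Govindaraj et al. (2025) and, for integrated passive outputs, Hastir and Reis (2026).

In Hastir et al. (2021) the shape functions must satisfy $b\in D(A)$ and $c\in D(A^*)$. Remark 3.1 of that paper proposes to approximate rough shape functions, since both domains are dense, and the stability of the resulting internal dynamics is checked by hand in two examples. Density says nothing about that stability. This raises the question studied here: *which pairs $(b,c)$ can be approximated by pairs that satisfy all the hypotheses of the funnel theorem?*

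Under Assumptions 2.1–2.3 below, the contributions are the following.

1. Without dead time, zeros in the open right half-plane are the only obstruction (Theorem 3.1). Neither smoothness, nor a relative degree, nor passivity is needed.
2. If, in addition, the zeros stay a positive distance to the left of the imaginary axis and the initial state is in $D(A)$, the funnel controller of an approximating pair can keep the *original* output in a prescribed funnel for all time (Theorem 3.2).
3. With dead time, a second obstruction can occur (Theorem 3.4). For both models of Hastir et al. (2021), with thermal actuation and sensing in the reactor, there is no other obstruction (Theorems 4.1 and 4.2).

To our knowledge this closure problem has not been considered before, but several of the tools are classical. Output redefinition is a familiar remedy for unstable zero dynamics (Gopalswamy and Hedrick, 1993). In finite dimensions, the properties of Riccati gains that we use go back to Kalman (1964), cheap control (Kwakernaak and Sivan, 1972) and loop transfer recovery (Doyle and Stein, 1981). Here a trace inequality supplies the norm convergence needed in infinite dimensions. Theorem 3.2 follows the idea of almost disturbance decoupling (Willems, 1981). The treatment of dead time uses the antenna pattern of van der Maas (1954) and the minimum-delay inequality of Robinson (1962). At the level of entire transfer functions, the obstruction reflects the closedness of the Hermite–Biehler type classes in Levin (1964).

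Section 2 formulates the problem. Section 3 contains the abstract results, which are applied to the two models in Section 4. Section 5 concludes.

## 2. System class and approximation objective

### 2.1. General framework

Let $H$ be a real separable Hilbert space. For $b,c\in H$, consider the mild solutions of
$$\Sigma(b,c):\qquad \dot x=Ax+f(x)+bu,\qquad y=\langle x,c\rangle,\qquad x(0)=x_0. \tag{1}$$
The next two assumptions hold throughout.

**Assumption 2.1.** *$A$ generates a $C_0$-semigroup with $\|T(t)\|\le e^{\omega_0t}$ for some $\omega_0\ge0$.*

**Assumption 2.2.** *$f:H\to H$ is globally Lipschitz and $\sigma:=\sup_x\|f(x)\|<\infty$.*

Suppose that $b\in D(A)$, $c\in D(A^*)$ and $\gamma:=\langle b,c\rangle\ne0$. Let $P^\perp$ be the orthogonal projection onto $\{b\}^\perp$ and put $\Pi x=x-\gamma^{-1}\langle x,c\rangle b$. Then $\Pi P^\perp=\Pi$ and $P^\perp\Pi=P^\perp$. The operator $Q=P^\perp A\Pi$, with domain $D(A)\cap\{b\}^\perp$, generates a $C_0$-semigroup $T_Q$ on $\{b\}^\perp$ (Ilchmann et al., 2016). If $\dot z=Az+bu+w$, then $\eta=P^\perp z$ satisfies
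$$z=\Pi\eta+\gamma^{-1}\langle z,c\rangle b,\qquad \dot\eta=Q\eta+P^\perp\big(w+\gamma^{-1}\langle z,c\rangle Ab\big). \tag{2}$$
This is immediate for classical solutions and extends to mild solutions by approximation.

Let $\mathcal C$ be the set of pairs $(b,c)\in D(A)\times D(A^*)$ for which $\gamma\neq0$ and $T_Q$ is exponentially stable. It is invariant under $c\mapsto-c$. Put $\Phi=\{\phi\in W^{1,\infty}(\mathbb R^+):\inf\phi>0\}$. Theorems 2.1 and 3.1 and Proposition 3.1 of Hastir et al. (2021) give the following result.

**Theorem 2.1.** *Let $(b,c)\in\mathcal C$, $x_0\in H$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R^+)$, $\phi\in\Phi$ and $e=y-y_{\rm ref}$, with $\phi(0)|e(0)|<1$. Under the feedback*
$$u=-\operatorname{sgn}(\gamma)\,\frac{e}{1-\phi^2e^2}, \tag{3}$$
*the solution of (1) is global, $x$ and $u$ are bounded, and $\phi|e|<1$ on $\mathbb R^+$.*

### 2.2. Approximation objective

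A pair is called *approximable* if it lies in the closure $\overline{\mathcal C}$ of $\mathcal C$ in $H\times H$.

We compare $\mathcal C$ with a class that refers to no particular controller. A pair is *trackable* if, for every $y_{\rm ref}\in W^{1,\infty}(\mathbb R^+)$ with $y_{\rm ref}(0)=0$, some $u\in L^1_{\rm loc}$ produces from $x_0=0$ a bounded state with $|y-y_{\rm ref}|<1$ on $\mathbb R^+$. The set $\mathcal T$ of trackable pairs contains $\mathcal C$.

The impulse response is $k(t)=\langle T(t)b,c\rangle$ for $t\ge0$, extended by zero to $t<0$.

**Assumption 2.3.** *$k\not\equiv0$, and there is $F\in\mathcal L(H,\mathbb R)$ such that $A_F=A+bF$ generates an exponentially stable semigroup $T_F$.*

This assumption persists, with the same $F$, under small changes of $(b,c)$. The *dead time* is $\tau=\inf\operatorname{supp}k$. With a hat denoting the Laplace transform, the resolvent identity gives, for large $\operatorname{Re}s$,
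$$N(s):=\langle(s-A_F)^{-1}b,c\rangle=\hat k(s)\big(1+F(s-A_F)^{-1}b\big). \tag{4}$$

The zeros of $N$ in $\mathbb C_+=\{\operatorname{Re}s>0\}$ are the points where the equations $(s-A)x=bv$, $\langle x,c\rangle=0$ have a nontrivial solution $(x,v)$. They are the invariant zeros and do not depend on $F$. The pair is called *zero-free* if there are none.

We shall use the following standard facts, see Garnett (1981) and Titchmarsh (1926).

**(F1)** If $0\ne g\in L^2(\mathbb R^+)$ and $\hat g$ extends analytically across $i\mathbb R$, then $\hat g=e^{-ls}BO$. Here $l=\inf\operatorname{supp}g$, $B$ is the Blaschke product of the zeros in $\mathbb C_+$, and $O$ is outer.

**(F2)** Multiplication by a bounded outer function has dense range in $H^2(\mathbb C_+)$. The quotient of an $H^1$ or $H^2$ function by an outer function is in $H^p$ whenever its boundary values are in $L^p$.

**(F3)** For nonzero locally finite measures with supports bounded on the left, $\inf\operatorname{supp}(\mu*\nu)=\inf\operatorname{supp}\mu+\inf\operatorname{supp}\nu$.

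**(F4)** If $\|m_n\|_{H^\infty}\le1$ and $m_n(1)\to1$, then $m_ng\to g$ for every $g\in H^2$. This follows from $\frac1\pi\int|1-m_n(i\omega)|^2\frac{d\omega}{1+\omega^2}\le2-2\operatorname{Re}m_n(1)$ and dominated convergence.

By (4), (F1) and (F3), $N$ is outer exactly when the pair is zero-free and $\tau=0$.

## 3. Identification of the approximable pairs

### 3.1. Pairs without dead time

**Lemma 3.1.** *A trackable pair with $(A,b)$ exponentially stabilizable satisfies Assumption 2.3, is zero-free and has $\tau=0$. A pair in $\overline{\mathcal T}$ that satisfies Assumption 2.3 is zero-free.*

**Proof.** Track $y_{\rm ref}(t)=\lambda(1-e^{-t})$, where $\lambda>0$ is large. If $k$ vanished on $[0,t_0]$ with $t_0>0$, every input would give $|y(t_0)|\le\sigma\|c\|t_0e^{\omega_0t_0}$, which is incompatible with tracking.

Suppose next that $N(s_0)=0$ with $s_0\in\mathbb C_+$. The functional $\ell(x)=\langle(s_0-A_F)^{-1}x,c\rangle$ vanishes at $b$, so that
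$$\tfrac{d}{dt}\ell(x)=s_0\ell(x)-y+\ell(f(x)).$$
Since $x$ is bounded and $x_0=0$, we get $\hat y(s_0)=\int_0^\infty e^{-s_0t}\ell(f(x))\,dt$. Hence
$$\frac{\lambda}{|s_0(s_0+1)|}\le\frac{1+\sigma\|\ell\|}{\operatorname{Re}s_0},$$
which fails for large $\lambda$.

Finally, let trackable pairs $(b_n,c_n)$ tend to a pair satisfying Assumption 2.3. For large $n$, $A+b_nF$ is exponentially stable, and the corresponding functions $N_n$ have no zero in $\mathbb C_+$. They converge uniformly there to $N\not\equiv0$, so Hurwitz's theorem applies. ∎

The approximating sensors will be Riccati gains. Let Assumption 2.3 hold, let $\epsilon>0$, and let $a\ge0$ be such that $S(t)=e^{at}T_F(t)$ is exponentially stable. Define $\Psi:H\to L^2(\mathbb R^+)$ by $\Psi z=\langle S(\cdot)z,c\rangle$, and put $\mathbb Gv=(\Psi b)*v$. The minimum of $\|\Psi z+\mathbb Gv\|^2+\epsilon^2\|v\|^2$ over $v\in L^2(\mathbb R^+)$ is $\langle Xz,z\rangle$, where
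$$X=\Psi^*(I+\epsilon^{-2}\mathbb G\mathbb G^*)^{-1}\Psi. \tag{5}$$
Put $\tilde c=\epsilon^{-1}Xb$. The optimal cost operator satisfies the algebraic Riccati equation (Curtain and Zwart, 1995, Theorem 6.2.4): for $x,z\in D(A)$,
$$\langle A_Fx,Xz\rangle+\langle Xx,A_Fz\rangle+2a\langle Xx,z\rangle+\langle x,c\rangle\langle z,c\rangle=\langle x,\tilde c\rangle\langle z,\tilde c\rangle. \tag{6}$$

The operator $\Psi$ is Hilbert–Schmidt, with squared norm $\int_0^\infty\|S(t)^*c\|^2dt$. Hence $X$ is of trace class. Fix $c$, $F$ and $\epsilon$. By variation of constants, a small change of $(b,a)$ changes $S$ by an operator function whose norm is small in $L^1\cap L^2(\mathbb R^+)$. Thus (5) shows that $\tilde c$ and $\operatorname{tr}X$ depend continuously on $(b,a)$.

**Lemma 3.2.** *If $b\in D(A)$ and $a>0$, then $(b,\tilde c)\in\mathcal C$ and $\gamma=\langle b,\tilde c\rangle>0$. With $\Pi$ and $T_Q$ referring to this pair, $Z(t)=\Pi T_Q(t)P^\perp$ satisfies*
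$$\int_0^\infty\|Z(t)^*c\|\,dt\le\theta:=\Big(\frac{\operatorname{tr}X}{2a}\Big)^{1/2}. \tag{7}$$

**Proof.** *Step 1: regularity and relative degree.* Taking $z=b$ in (6) shows that $x\mapsto\langle A_Fx,\tilde c\rangle$ is bounded. Thus $\tilde c\in D(A^*)$. Since $\Psi b\ne0$, (5) gives $\epsilon\gamma=\langle Xb,b\rangle>0$.

*Step 2: stability.* Let $z\in D(A)$ and $x(t)=Z(t)z$. Then $x(t)\in D(A)$, $\langle x(t),\tilde c\rangle=0$ and
$$\dot x=\Pi A_Fx=A_Fx+bv,\qquad v=\frac{\langle Xx,A_Fb\rangle+\langle b,c\rangle\langle x,c\rangle}{\epsilon\gamma}.$$
The expression for $v=-\gamma^{-1}\langle A_Fx,\tilde c\rangle$ comes from (6) applied to $x$ and $b$.

Put $V=\langle Xx,x\rangle$. Since $\langle Xx,b\rangle=0$, (6) gives $\dot V=-2aV-\langle x,c\rangle^2$. Therefore
$$e^{2at}V(t)+\int_0^te^{2ar}\langle x(r),c\rangle^2dr=\langle X\Pi z,\Pi z\rangle\le\langle Xz,z\rangle, \tag{8}$$
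where the inequality uses $\langle X\Pi z,b\rangle=0$.

As $\|Xx\|^2\le\|X\|V$, (8) implies $\|v\|_{L^2}\le C\|z\|$. The exponential stability of $T_F$ then gives $\|x\|_{L^2}\le C'\|z\|$. Since $T_Q(t)P^\perp z=P^\perp x(t)$, it follows by density that all orbits of $T_Q$ are square integrable. By Datko's theorem (Curtain and Zwart, 1995, Lemma 5.1.2), $T_Q$ is exponentially stable.

*Step 3: the estimate.* By (8) and density,
$$\int_0^\infty e^{2at}\langle z,Z(t)^*c\rangle^2dt\le\langle Xz,z\rangle\qquad\text{for all } z\in H.$$
Summation over an orthonormal basis and the Cauchy–Schwarz inequality give (7). ∎

**Lemma 3.3.** *Let $b\in H$ and $a\ge0$, and suppose that $N(\cdot-a)$ is outer. As $\epsilon\to0$, one has $\operatorname{tr}X\to0$ and $\min\{\|\tilde c-c\|,\|\tilde c+c\|\}\to0$.*

**Proof.** By (F2), $\mathbb G$ has dense range, so $\mathbb G\mathbb G^*$ is injective. The contractions $(I+\epsilon^{-2}\mathbb G\mathbb G^*)^{-1}$ therefore tend strongly to zero. Since $\Psi$ is Hilbert–Schmidt, $\operatorname{tr}X\to0$.

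Integrating (6) along $S(t)z$ gives, for $z\in D(A)$ and then for all $z\in H$,
$$\int_0^t\big(\langle S(r)z,\tilde c\rangle^2-\langle S(r)z,c\rangle^2\big)dr=\langle XS(t)z,S(t)z\rangle-\langle Xz,z\rangle.$$
Assumption 2.1 yields $\|S(t)\|\le e^{\omega_1t}$ with $\omega_1=\omega_0+\|b\|\|F\|+a$. Summing over an orthonormal basis, we obtain
$$\int_0^t\big(\|S(r)^*\tilde c\|^2-\|S(r)^*c\|^2\big)dr\le(e^{2\omega_1t}-1)\operatorname{tr}X.$$
Dividing by $t$ and letting $t\downarrow0$ gives
$$\|\tilde c\|^2\le\|c\|^2+2\omega_1\operatorname{tr}X. \tag{9}$$

Hence $\tilde c$ stays bounded. By (6) and $\|X\|\to0$, each weak limit point $c_0$ satisfies $\langle x,c_0\rangle\langle z,c_0\rangle=\langle x,c\rangle\langle z,c\rangle$ on $D(A)$. Thus $c_0=\pm c$, and (9) turns weak convergence into norm convergence. ∎

**Theorem 3.1.** *A pair satisfying Assumption 2.3 with $\tau=0$ is approximable if and only if it is zero-free. Moreover, for every pair with $(A,b)$ exponentially stabilizable,*
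$$(b,c)\in\overline{\mathcal C}\iff(b,c)\in\overline{\mathcal T}.$$

**Proof.** Necessity follows from Lemma 3.1. Conversely, let the pair be zero-free with $\tau=0$, so that $N$ is outer. By Lemma 3.3 with $a=0$, we can fix $\epsilon$ such that $\tilde c$ or $-\tilde c$ is as close to $c$ as desired. Now replace $(b,0)$ by a nearby $(\tilde b,a)$ with $\tilde b\in D(A)$ and $a>0$. By continuity, $\tilde c$ changes arbitrarily little. By Lemma 3.2, $(\tilde b,\pm\tilde c)\in\mathcal C$.

Together with Lemma 3.1, this shows that stabilizable trackable pairs are approximable. The last assertion follows because stabilizability is an open condition and $\mathcal C\subset\mathcal T$. ∎

**Remark 3.1.** For an analytic semigroup, $k\not\equiv0$ forces $\tau=0$, so the first assertion covers every pair satisfying Assumption 2.3. Also, pairs satisfying the weaker BISBO hypothesis of Hastir et al. (2021), together with their other hypotheses, are trackable. Using that hypothesis in the definition of $\mathcal C$ would therefore change none of our criteria.

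### 3.2. Tracking of the original output

**Theorem 3.2.** *Let Assumption 2.3 hold with $\tau=0$. Suppose that, for some $a>0$, $A_F+a$ is exponentially stable and $N$ has no zero in $\{\operatorname{Re}s>-a\}$. Let $x_0\in D(A)$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R^+)$ and $\phi\in\Phi$ satisfy $\phi(0)|e_0|<1$, where $e_0=\langle x_0,c\rangle-y_{\rm ref}(0)$.*

*Every neighbourhood of $(b,c)$ contains a pair $(\tilde b,\tilde c)\in\mathcal C$, with $\tilde b=b$ if $b\in D(A)$, that has the following property. For a suitable reference $\tilde y_{\rm ref}\in W^{1,\infty}(\mathbb R^+)$ and a constant funnel function $\tilde\phi$, the controller (3) applied to $\Sigma(\tilde b,\tilde c)$ gives*
$$\sup_{t\ge0}\phi(t)\,|\langle x(t),c\rangle-y_{\rm ref}(t)|<1.$$

**Proof.** Choose $\xi\in D(A)$ with $\langle\xi,c\rangle=1$, and put
$$r=y_{\rm ref}+\phi(0)e_0/\phi,\qquad x_*=x_0+(r-r(0))\xi.$$
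Then $r\in W^{1,\infty}$ and $\langle x_*,c\rangle=r$. It suffices to achieve
$$\sup_{t\geq 0}|\langle x-x_*,c\rangle|<\delta:=(1-\phi(0)|e_0|)/\|\phi\|_\infty .$$

Let $W=\sigma+\|Ax_*-\dot x_*\|_\infty$. The function $N(\cdot-a)$ is outer by (F1). By Lemma 3.3 and continuity, we can choose first $\epsilon$ and then $\tilde b\in D(A)$ so that the pair of Lemma 3.2 satisfies $\theta W<\delta/2$ and lies in the given neighbourhood, up to the sign of $\tilde c$. Take $\tilde y_{\rm ref}=\langle x_*,\tilde c\rangle$. The closed loop does not depend on that sign.

The difference $z=x-x_*$ solves $\dot z=Az+\tilde bu+w$, with $z(0)=0$ and $\|w\|_\infty\le W$. For any constant $\tilde\phi>0$, Theorem 2.1 gives $|\langle z,\tilde c\rangle|<1/\tilde\phi$. By (2) and (7),
$$|\langle z(t),c\rangle|\le\theta W+\frac{\theta\|A\tilde b\|+|\langle\tilde b,c\rangle|}{\gamma\tilde\phi}.$$
The right-hand side is less than $\delta$ for large $\tilde\phi$. ∎

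### 3.3. Pairs with dead time

For $\varrho>0$ and $\lambda\in\mathbb R$, define an even measure on $[-\varrho,\varrho]$ by
$$d\mu_{\varrho,\lambda}=\tfrac12(\delta_{-\varrho}+\delta_\varrho)+\frac{\varrho\lambda}{4}\sum_{j\ge0}\frac{\big(\lambda(\varrho^2-t^2)/4\big)^j}{j!\,(j+1)!}\,dt.$$
Comparing the coefficients of $\lambda^{j+1}s^{2m}$ by means of the beta integral gives
$$\hat\mu_{\varrho,\lambda}(s)=\cosh\big(\varrho\sqrt{s^2+\lambda}\big). \tag{10}$$

The van der Maas windows $h_n=\mu_{\varrho,n^2}/\cosh(\varrho n)$ are thus probability measures with support $[-\varrho,\varrho]$, and all zeros of $\hat h_n$ are imaginary. Their second moments equal $\varrho\tanh(\varrho n)/n$, so $h_n\to\delta_0$ weakly. For $\varrho\le\tau$, convolution with $h_n$ changes an impulse response very little and creates no zero in $\mathbb C_+$. By (F3), it nevertheless shortens the dead time by exactly $\varrho$. The issue is whether this convolution can be realized by changing $b$ and $c$.

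If $A$ generates a group, write $K(t)=\langle T(t)b,c\rangle$ for all $t\in\mathbb R$.

**Theorem 3.3.** *Let $A$ generate a group and let Assumption 2.3 hold. If the pair is zero-free and $K$ vanishes on $(-\tau,0)$, then it is approximable.*

**Proof.** We may assume $\tau>0$. Take $\varrho=\tau$ and $c_n=\int T(-r)^*c\,dh_n(r)$, so that $c_n\to c$. Since $K=k$ on $[-\tau,\infty)$, the impulse response of $(b,c_n)$ is $k*h_n$, whose support begins at $0$. By (4), $N_n=N\hat h_n$, which has no zero in $\mathbb C_+$. Theorem 3.1 gives $(b,c_n)\in\overline{\mathcal C}$. ∎

An obstruction appears when the semigroup satisfies an identity of Cayley–Hamilton type.

**Assumption 3.1.** *$T$ is exponentially stable, and there is a finite real measure $\nu$ on an interval $[0,L]$ such that $0\in\operatorname{supp}\nu$, $\hat\nu$ has no zero in $\mathbb C_+$, and*
$$\int_{[0,L]}T(L-r)x\,d\nu(r)=0\qquad\text{for all }x\in H.$$

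Under this assumption $\kappa=\nu*k$ vanishes on $[L,\infty)$. If $k\not\equiv0$, the support of $\kappa$ begins at $\tau$ by (F3). Put $\tau^*=\sup\operatorname{supp}\kappa\le L$.

**Theorem 3.4.** *Let Assumption 3.1 hold and $k\not\equiv0$. If $(b,c)\in\overline{\mathcal T}$, and in particular if it is approximable, then it is zero-free and*
$$\tau+\tau^*\le L. \tag{11}$$
*If $A$ generates a group and $L\in\operatorname{supp}\nu$, these two conditions are also sufficient for approximability, and (11) holds exactly when $K$ vanishes on $(-\tau,0)$.*

**Proof.** *Step 1: necessity.* The pair is zero-free by Lemma 3.1 with $F=0$. Let $\kappa'$ correspond to any trackable pair. By Lemma 3.1, (F3) and (F1), $\widehat{\kappa'}$ is outer. The transform of $\kappa'(L-\cdot)$ has the same modulus on $i\mathbb R$, so it equals $J\widehat{\kappa'}$ with $J$ inner. Multiplication by $J$ is a causal isometry, which gives Robinson's inequality
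$$\|\kappa'\|_{L^2(L-t,L)}\le\|\kappa'\|_{L^2(0,t)},\qquad0\le t\le L.$$
Take $t=\tau$ and use $\kappa=0$ on $(0,\tau)$. The triangle inequality yields
$$\|\kappa'-\kappa\|_{L^2(0,L)}\ge\tfrac12\|\kappa\|_{L^2(L-\tau,L)}. \tag{12}$$
If (11) fails, the right-hand side is positive. Since $\kappa\in L^2(0,L)$ depends continuously on the pair, a neighbourhood of $(b,c)$ then contains no trackable pair.

*Step 2: sufficiency for groups.* Here $\nu*K=0$ on $\mathbb R$. Hence $\kappa=-\nu*K_-$, where $K_-=K1_{(-\infty,0)}$. The reflected form of (F3) gives $\tau^*=L+\sup\operatorname{supp}K_-$. Thus (11) says that $K$ vanishes on $(-\tau,0)$, and Theorem 3.3 applies. ∎

**Remark 3.2.** When $\tau>0$, it is the redefined output that is tracked. No input makes the original output follow the large references used in Lemma 3.1. Thus the convergence of outputs discussed at the end of Section 3 of Hastir et al. (2021) cannot hold for arbitrary limit pairs. The input bound $k_\ell$ in their estimate (27) depends on the approximation index.

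## 4. Applications

### 4.1. The plug-flow reactor

Consider, for $z\in(0,1)$, the reactor model of Hastir et al. (2021) with general heating and measurement profiles $b_1,c_1\in L^2(0,1)$:
$$\begin{aligned}\partial_t\theta_1&=-\partial_z\theta_1-\beta\theta_1+\delta R(\theta_1,\theta_2)+b_1(z)u,\\ \partial_t\theta_2&=-\partial_z\theta_2+R(\theta_1,\theta_2),\qquad y=\int_0^1c_1\theta_1\,dz.\end{aligned}$$
The inlet values are zero, $\beta,\delta>0$, and $R$ is the bounded Lipschitz Arrhenius rate of that paper. On $H=L^2(0,1)^2$, with $b=(b_1,0)$ and $c=(c_1,0)$, Assumptions 2.1 and 2.2 hold. Since $T(1)=0$, Assumption 3.1 holds with $\nu=\delta_0$ and $L=1$. Moreover,
$$\kappa(t)=k(t)=e^{-\beta t}\int_0^{1-t}b_1(z)c_1(z+t)\,dz,\qquad 0\le t\le1.$$

The semigroup is not a group, so Theorem 3.3 is unavailable. We replace it by a factorization lemma, in the spirit of the perturbed factorizations of Bercovici et al. (1985). All functions of time below are real, and $l_p=\inf\operatorname{supp}p$.

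**Lemma 4.1.** *Let $0\ne p\in L^2(0,1)$ and let $q_n\to q$ in $L^2(\mathbb R^+)$. Let $E_n\in L^2(\mathbb R^+)$ be supported in $[l_p,\infty)$, with $\|\hat E_n\|_{L^1(i\mathbb R)}\to0$. For each $\varepsilon>0$ and all large $n$, there are $p',q'\in L^2(\mathbb R^+)$ such that*
$$\|p'-p\|+\|q'-q\|<\varepsilon,\qquad l_{p'}=l_p,\qquad p'*q'=p*q_n+E_n\ \text{ on }[0,1].$$

**Proof.** *Step 1: construction.* By (F1), $\hat p=e^{-l_ps}B_1B_2O$, where $B_1$ is a finite Blaschke product, $B_2$ is the remaining tail, and all factors are real on the real axis. Taking enough zeros into $B_1$ makes $B_2(1)$ close to $1$. By (F4), we can therefore fix $B_1$ so that the functions with transforms $e^{-l_ps}B_1O$ and $B_2\hat q$ are within $\varepsilon/4$ of $p$ and $q$.

The proper rational function $1/B_1$ is the Laplace transform of a locally finite measure. Let $\psi$ be its restriction to $[0,1]$. Then $B_1\hat\psi$ is the transform of a measure that equals $\delta_0$ on $[0,1]$. Put $W_n=\hat\psi e^{l_ps}\hat E_n\in H^2$, so that $\|W_n\|_{L^1(i\mathbb R)}\to0$.

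Let $O_n\in H^2$ be the outer function with $|O_n|^2=|O|^2+|W_n|$ on $i\mathbb R$ and $O_n(1)/O(1)>0$. Define
$$m_n=O/O_n,\qquad\widehat{p'}=e^{-l_ps}B_1O_n,\qquad\widehat{q'}=m_nB_2\hat q_n+W_n/O_n.$$
On $i\mathbb R$ we have $|m_n|\le1$ and $|W_n/O_n|\le|W_n|^{1/2}$. By (F2), both transforms are in $H^2$. They are real on the real axis, and $l_{p'}=l_p$. Their product is $\hat p\hat q_n+B_1\hat\psi\hat E_n$, which gives the required identity on $[0,1]$.

*Step 2: convergence.* For every $\lambda>0$,
$$\log\Big(1+\frac{|W_n|}{|O|^2}\Big)\le\log\Big(1+\frac\lambda{|O|^2}\Big)+\frac{|W_n|}\lambda.$$
Integrate against $d\omega/(2\pi(1+\omega^2))$. The left side becomes $-\log m_n(1)$. Let $n\to\infty$ and then $\lambda\to0$. Since $\log|O|$ is integrable for this measure, dominated convergence gives $m_n(1)\to1$.

Now $|O_n-O|\le|O||1-m_n|+2|W_n|^{1/2}$. By (F4), $\widehat{p'}\to e^{-l_ps}B_1O$ and $\widehat{q'}\to B_2\hat q$ in $H^2$, which proves the lemma. ∎

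**Theorem 4.1.** *Let $b_1,c_1\in L^2(0,1)$ with $k\not\equiv0$, and let $[\tau,\tau^*]$ be the convex hull of $\operatorname{supp}k$. The pair is approximable if and only if $\hat k$ has no zero in $\mathbb C_+$ and $\tau+\tau^*\le1$. Otherwise it has a neighbourhood in $H\times H$ that contains no trackable pair.*

**Proof.** Necessity and the last assertion follow from Theorem 3.4. Sufficiency is proved in three steps.

*Step 1: reformulation.* Put $p(z)=e^{\beta z}b_1(z)$ and $q(z)=e^{-\beta(1-z)}c_1(1-z)$, extended by zero outside $(0,1)$. This change of variables is an isomorphism of $L^2(0,1)^2$, and $(p*q)(t)=k(1-t)$ on $[0,1]$. By (F3), $l_p+l_q=1-\tau^*$. The hypothesis therefore reads
$$\tau\le l_p+l_q. \tag{13}$$

*Step 2: shortening the dead time.* Consider any zero-free pair of the present form and any $\varrho$ with $0<\varrho\le\min\{\tau,l_q\}$. We claim that there are arbitrarily close zero-free pairs of the same form with dead time $\tau-\varrho$ and the same $l_p$.

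Write $p*q=g+g_2$, where $g=(p*q)1_{[0,1]}$. Since $p*q$ vanishes on $[1-\tau,1]$, we have $g_2=\chi\cdot(p*q)$ for some $\chi\in C_c^\infty(\mathbb R)$. The Fourier transform of $p*q$ is integrable, hence so is that of $g_2$. With the windows $h_n$ of half-width $\varrho$, set
$$q_n=q*h_n,\qquad E_n=g_2-g_2*h_n.$$
Because $\varrho\le l_q$, the functions $q_n$ are supported in $\mathbb R^+$, and they tend to $q$. The functions $E_n$ are supported in $[1-\varrho,\infty)\subset[l_p,\infty)$, and $\|\hat E_n\|_{L^1(i\mathbb R)}\to0$ by dominated convergence.

Lemma 4.1 gives $p',q'$ arbitrarily close to $p,q$, with $l_{p'}=l_p$ and
$$p'*q'=g*h_n+g_2=g*h_n\quad\text{on }[0,1].$$
Restricting $p'$ and $q'$ to $(0,1)$ does not affect this identity. The support of $g*h_n$ lies in $[l_p+l_q-\varrho,\,1-\tau+\varrho]\subset[0,1]$. Since $h_n$ is even, the new impulse response is exactly $k*h_n$. This proves the claim.

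*Step 3: conclusion.* Apply Step 2 with $\varrho=\min\{\tau,l_q\}$, unless this number is zero. By (13), the remaining dead time is at most $l_p$. If it is positive, a second application of Step 2, with $p$ and $q$ exchanged, removes it entirely. We obtain arbitrarily close zero-free pairs without dead time, and these are approximable by Theorem 3.1. ∎

**Corollary 4.1 (half-length rule).** *Let $b_1=1_{[z_1,z_2]}$ and $c_1=1_{[z_3,z_4]}$, with $0\le z_1<z_2\le z_3<z_4\le1$. The pair is approximable if and only if*
$$\frac{z_3+z_4}2-\frac{z_1+z_2}2\le\frac12.$$

**Proof.** With $\zeta=s+\beta$,
$$\hat k(s)=\zeta^{-2}e^{-(z_3-z_2)\zeta}\big(1-e^{-(z_2-z_1)\zeta}\big)\big(1-e^{-(z_4-z_3)\zeta}\big).$$
All zeros lie on $\operatorname{Re}s=-\beta$. Furthermore $\tau=z_3-z_2$ and $\tau^*=z_4-z_1$, so Theorem 4.1 gives the result. ∎

The threshold depends neither on the kinetics nor on the heat transfer coefficient.

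For the profiles $b_1=\beta$ and $c_1=1$ of Hastir et al. (2021), one has $\tau=0$ and $\zeta\hat k=\beta\big(1-\int_0^1e^{-\zeta t}dt\big)\ne0$ for $\operatorname{Re}\zeta>0$. Theorem 3.2 applies with $F=0$ and $a=\beta$. Thus, for $x_0\in D(A)$, an arbitrarily small redesign of the profiles allows the true mean temperature to be kept in its funnel.

### 4.2. The sine-Gordon equation with damping

Consider
$$\partial_{tt}x=\partial_{zz}x-\alpha\partial_tx+\nu_0\sin x+b_2(z)u,\qquad x(t,0)=\partial_zx(t,1)=0,$$
with any $\alpha>0$ and $\nu_0\in\mathbb R$. Let $A_0=-d^2/dz^2$ with these boundary conditions, and put
$$H=D(A_0^{1/2})\times L^2(0,1),\qquad A=\begin{pmatrix}0&I\\-A_0&-\alpha I\end{pmatrix}.$$
The operator $A$ generates a group which is contractive and exponentially stable in forward time. Assumption 2.2 holds as well.

**Theorem 4.2.** *Let $b,c\in H$ with $k\not\equiv0$. The pair is approximable if and only if $\hat k$ has no zero in $\mathbb C_+$ and $K$ vanishes on $(-\tau,0)$. The second condition is automatic if $b=(0,b_2)$ and the output is a weighted position $\int_0^1c_0x\,dz$ or a weighted velocity $\int_0^1c_0\partial_tx\,dz$, with $b_2,c_0\in L^2(0,1)$.*

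**Proof.** Let $\nu$ be the translate to $[0,2]$ of $e^{-\alpha r/2}d\mu_{1,-\alpha^2/4}(r)$. It has atoms at $0$ and $2$, and (10) gives
$$\hat\nu(s)=e^{-s}\cosh\sqrt{s^2+\alpha s}.$$
This function has no zero in $\mathbb C_+$, because $s^2+\alpha s\notin(-\infty,0]$ there.

Let $\varphi_j(z)=\sin((j-\frac12)\pi z)$ for $j\ge1$. On the invariant plane spanned by $(\varphi_j,0)$ and $(0,\varphi_j)$, we have $A^2+\alpha A=-(j-\frac12)^2\pi^2I$. Hence $\int T(-r)\,d\nu(r)=\hat\nu(A)=0$ on this plane. These planes span a dense subspace, so Assumption 3.1 holds with $L=2$. Theorem 3.4 gives the criterion.

For $b=(0,b_2)$, let $w(t)$ be the first component of $T(t)b$. The function $v(t)=e^{\alpha t/2}w(t)$ solves $\ddot v=(\alpha^2/4-A_0)v$ with $v(0)=0$, so it is odd. For either output, $\int_0^1c_0w(t)\,dz$ vanishes on $[0,\tau]$, and therefore on $[-\tau,\tau]$. Thus $K$ vanishes on $(-\tau,0)$. ∎

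**Corollary 4.2.** *Let $b_2$ and $c_0$ be the indicator functions of any two disjoint intervals of positive length. Then the pair is approximable, both for the position output and for the velocity output.*

**Proof.** Let $m_1<m_2$ be the midpoints and $w_1,w_2$ the half-widths of the intervals, and put $\rho^2=s^2+\alpha s$. The symmetric Green function of $\rho^2+A_0$ equals $\sinh(\rho z)\cosh(\rho(1-z'))/(\rho\cosh\rho)$ for $z\le z'$. For the position output this gives
$$\hat k(s)=\frac{4\sinh(\rho m_1)\sinh(\rho w_1)\cosh(\rho(1-m_2))\sinh(\rho w_2)}{\rho^3\cosh\rho}.$$
The velocity output has an additional factor $s$. No factor vanishes for $s\in\mathbb C_+$, since then $\rho\notin i\mathbb R$. ∎

The second condition of Theorem 4.2 cannot be dropped for general sensors. Take the position output above with intervals at positive distance, so that $\tau>0$ by finite propagation speed. Replacing $c$ by $T(-\tau)^*c$ multiplies $\hat k$ by $e^{-\tau s}$, and the pair remains zero-free. However, the maximal interval $[-\tau,\tau]$ on which $K$ vanishes becomes $[0,2\tau]$, so the new pair is not approximable.

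## 5. Conclusion and perspectives

Under Assumptions 2.1–2.3, the pairs covered by the funnel theorem have the same limit points as the pairs for which tracking is possible at all. Without dead time, these limits are exactly the zero-free pairs. With dead time, condition (11) completes the description for the thermally actuated and observed reactor and for the sine-Gordon equation.

The redesign uses the linear part of the model, and the new profiles need not have the supports of the old ones. No bound on the input that is uniform along the approximation is claimed. It would be useful to determine how fast the control effort must grow as the approximation error decreases. A complete criterion in the presence of dead time for general semigroups, and the multivariable case, remain open.
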